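# An Instrumental Variable Perspective on Switched Linear System Identification: Counting the Modes under Arbitrary Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**

A switched linear system alternates between several linear subsystems according to a hidden switching signal. Finding the number of these subsystems, or modes, is difficult because an additional mode can always be used to fit the noise. This paper solves this problem for externally switched systems driven by a random input and by a disturbance that obeys no statistical model. The disturbance may be biased, colored, mode-dependent or deterministic, and no mixing or dwell time is required. We show that the decisive resource is the number of distinct values, or levels, of the input. For systems with at most $C$ modes, the minimal number of modes can be consistently estimated from one trajectory if and only if the input has at least $2C-1$ levels. A minimal model can be consistently estimated if and only if it has at least $2C$ levels. The estimator combines structural risk minimization with polynomial instrumental variables. We also give an eigenvalue test that, with high probability, does not overestimate the number of modes, whatever the disturbance. With $n$ data, it is exact once every mode has received on the order of $\sqrt n$ informative visits. A lower bound shows that this order and the exponent of the noise level are optimal.

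*Keywords:* Switched systems, System identification, Instrumental variables, Model selection.

## 1. Introduction

Switched systems are hybrid systems in which a discrete signal selects, at each time step, one of several continuous dynamics [15]. This paper deals with their identification when the subsystems are linear, the switching signal is external and unobserved, and the number of modes is unknown.

Without noise, the algebraic method [25] reads the number of modes from the rank of a data matrix. With noise, most methods belong to one of two groups. Those of the first group take this number as given. The closest to our work is [12], which corrects the algebraic method for independent and identically distributed (i.i.d.) noise from a known parametric family. Those of the second group trade the number of modes against the fit, through an error threshold [3, 1] or a penalty, as in the recent work [10] on white measurement errors of known variances. Likelihood criteria can be consistent, but need a parametric law for both the noise and the switching [6]. Finite-sample results such as [22, 26] require the switching to be observed.

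Massucci, Lauer and Gilson [19] proposed to select the number of modes by structural risk minimization (SRM), using error bounds for stationary $\beta$-mixing data; see also [20]. These bounds control the prediction error, and do not imply that the selected number is correct. Among the questions left open in [19] are the removal of the mixing condition and the relationship between regularization and the instrumental variable (IV) method. For a single linear system, the IV method is consistent without any noise model [24], and a random input even allows for arbitrary disturbances [5, 23]. To our knowledge, no such result is available under hidden switching, where the residuals to be correlated with the instruments cannot be computed.

In this paper, we develop an IV theory for this setting and use it to estimate the number of modes.

- We bound, uniformly over all models, the error that a model makes on the *disturbance-free* system (Theorem 1).
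- We prove that a regularized IV criterion recovers the minimal number of modes $C^*$ with $2C^*-1$ input levels, and a minimal model with $2C^*$ levels (Theorem 2). This needs no genericity or rank condition, and no prior bound on the number of modes, the parameters or the disturbance. Both thresholds are exact (Theorem 4).
- We give finite-sample guarantees for a method based only on eigenvalues (Theorem 3), and a lower bound that matches its condition for counting the modes (Theorem 5).

Several ingredients come from elsewhere. Correlation with orthogonal polynomials of the input goes back to [17]. In static regression with a random slope, the moments of the slope are identifiable [4], up to order $m-1$ when the regressor has $m$ levels [11], and moments determine finitely supported laws [18, 8]. These facts explain why our thresholds suffice for the scalar model $y_t=w_{r_t}u_{t-1}+e_t$. Instruments for static switching regressions are studied in [14]. The dynamical case is different: the regressors are correlated with the disturbance, and their response to the input depends on the whole hidden switching path. This response can take exponentially many values, and yet the number of levels needed depends only on the number of modes.

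*Paper Organization:* Section 2 states the problem and introduces the instruments. Section 3 derives the error bound and the two estimators. Section 4 establishes the lower bounds, and Section 5 concludes. The theorems are proved in the appendices.

*Notation:* Vectors are in bold, $[n]=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. For a multi-index $\alpha$, $|\alpha|$ is the sum of its entries and $[\boldsymbol\xi^\alpha]f$ is the coefficient of $\boldsymbol\xi^\alpha$ in the polynomial $f$. A form is a homogeneous polynomial. The symbol $\mathbb E_{\boldsymbol\xi}$ denotes expectation over a standard Gaussian vector $\boldsymbol\xi$.

## 2. Preliminaries

Section 2.1 describes the setting, Section 2.2 specifies what can be identified, and Section 2.3 constructs the instruments.

### 2.1. Switched linear systems with arbitrary disturbances

Consider the switched ARX system
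$$
y_t=\boldsymbol w_{r_t}^T\boldsymbol x_t+e_t,\qquad
\boldsymbol x_t=[-y_{t-1},\dots,-y_{t-n_a},u_{t-1},\dots,u_{t-n_b}]^T,\qquad t\ge1,\tag{1}
$$
with known orders $n_a\ge0$ and $n_b\ge1$, modes $r_t\in[C]$, and distinct parameter vectors $\boldsymbol w_j\in\mathbb R^d$, $d=n_a+n_b$.

**Assumption 1.** *The inputs $(u_t)_{t\ge0}$ are i.i.d., with a known law that has finite moments of all orders. The switching sequence $(r_t)$, the disturbance $(e_t)$ and the initial conditions are arbitrary and deterministic.*

Random switchings and disturbances that are jointly independent of the input are covered by conditioning. So are output-error and Box–Jenkins structures, since noise on the output can be absorbed in $e_t$. The *number of levels* $m\le\infty$ is the cardinality of the support of the input law.

**Problem 1.** *From one trajectory $((\boldsymbol x_t,y_t))_{1\le t\le n}$, estimate the number of modes and their parameter vectors.*

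The usual switching loss $\min_j(y-\boldsymbol w_j^T\boldsymbol x)^2$ is poorly suited to this task.

**Example 1.** Let $y_t=wu_{t-1}+e_t$, with $u_t\in\{-1,1\}$ and $e_t$ i.i.d. uniform on $[-1,1]$. Fitting $k$ modes amounts to quantizing a uniform variable, so the smallest switching risk is $1/(3k^2)$. A criterion that adds a vanishing penalty to the smallest empirical risk thus ends up selecting the largest $k$ allowed, although there is a single mode.

### 2.2. The minimal number of modes

Write $\boldsymbol z_t=[\boldsymbol x_t^T,y_t]^T$. For any model $W=(\boldsymbol w_1,\dots,\boldsymbol w_k)$, true or not, let
$$
\boldsymbol\theta_j=[-\boldsymbol w_j^T,1]^T,\qquad P_W(\boldsymbol z)=\prod_{j=1}^k\boldsymbol\theta_j^T\boldsymbol z,\qquad \Omega(W)=\prod_{j=1}^k\|\boldsymbol\theta_j\|.
$$
Here $P_W$ is the decoupling polynomial of [25], and $\Omega$ will serve as a regularizer. By linearity,
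$$
\boldsymbol z_t=\sum_{l=1}^t\boldsymbol g_{t,l}\,u_{t-l}+\boldsymbol z_t^0,\tag{2}
$$
where $\boldsymbol z_t^0$ does not depend on the input. The vector $\boldsymbol g_{t,l}$ is the response at time $t$ to a unit pulse at time $t-l$. It depends on the switching only through $r_{t-l+1},\dots,r_t$, and the true parameters satisfy $\boldsymbol\theta_{r_t}^T\boldsymbol g_{t,l}=0$.

**Definition 1** (Minimal number of modes). *A model $W$ is* equivalent *to the system if, for every $t$, there is a $j$ such that $\boldsymbol\theta_j^T\boldsymbol g_{t,l}=0$ for all $l\le t$. The* minimal number of modes *$C^*\le C$ is the smallest size of an equivalent model. Equivalent models of this size are called* minimal.

Given a window length $L$ and $t\ge L$, we split (2) as
$$
\boldsymbol z_t=G_t\boldsymbol u_t+\boldsymbol\zeta_t,\qquad G_t=[\boldsymbol g_{t,1},\dots,\boldsymbol g_{t,L}],\qquad \boldsymbol u_t=[u_{t-1},\dots,u_{t-L}]^T.\tag{3}
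$$
The remainder $\boldsymbol\zeta_t$ is measurable with respect to $\mathcal F_t=\sigma(u_i:0\le i<t-L)$, and $\boldsymbol u_t$ is independent of $\mathcal F_t$.

**Definition 2** (Informative visit). *For $\gamma>0$, a time $t\ge L$ is a* $\gamma$-informative visit *of mode $r_t$ if $G_t$ has $d$ singular values at least equal to $\gamma$.*

**Proposition 1.**
*(i) A model is equivalent to the system if and only if, for some switching sequence and disturbance, it produces the same output as (1) for every input.*

*(ii) If every mode has an informative visit, then $C^*=C$ and the true model is the only minimal one, up to ordering.*

*(iii) Let $L=d$. For all parameters outside a proper algebraic set, every $t\ge d$ is informative, whatever the switching sequence.*

*Proof.* (i) By (2), the residual $\boldsymbol\theta_j^T\boldsymbol z_t$ is free of the input exactly when $\boldsymbol\theta_j^T\boldsymbol g_{t,l}=0$ for all $l$. It can then be taken as the disturbance.

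(ii) At an informative visit, the range of $G_t$ is the hyperplane $\boldsymbol\theta_{r_t}^\perp$, which determines $\boldsymbol w_{r_t}$.

(iii) For each of the $C^d$ switching words, the determinant of the first $d$ rows of $G_t$ is a polynomial in the parameters. It is not identically zero, because these rows form a signed permutation matrix when all modes equal the delay $y_t=u_{t-n_b}$. ∎

By (i), no experiment can establish the presence of more than $C^*$ modes. Thus $C^*$ is the proper target, like the McMillan degree for a linear system. By (ii) and (iii), it generically equals $C$ when all modes keep being visited.

### 2.3. Polynomial instruments

For $0\le i<m$, let $\varphi_i$ be the orthogonal polynomial of degree $i$ for the input law, scaled so that
$$
\mathbb E[\varphi_i(u)u^j]=0\quad(j<i),\qquad \mathbb E[\varphi_i(u)u^i]=1.
$$
A multi-index $\alpha\in\mathbb N^L$ is *admissible* if all its entries are less than $m$. The corresponding instrument is $\varphi_\alpha(\boldsymbol u_t)=\prod_{l=1}^L\varphi_{\alpha_l}(u_{t-l})$.

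**Lemma 1.** *For every admissible $\alpha$ and every form $f$ of degree $|\alpha|$,*
$$
\mathbb E[\varphi_\alpha(\boldsymbol u_t)f(\boldsymbol z_t)\mid\mathcal F_t]=[\boldsymbol\xi^\alpha]\,f(G_t\boldsymbol\xi).
$$

*Proof.* Expand $f(G_t\boldsymbol u_t+\boldsymbol\zeta_t)$ in monomials $\boldsymbol u_t^\beta$, $|\beta|\le|\alpha|$. If $\beta\ne\alpha$, then $\beta_l<\alpha_l$ for some $l$, so $\mathbb E[\varphi_\alpha(\boldsymbol u_t)\boldsymbol u_t^\beta]=0$. Only the coefficient of $\boldsymbol u_t^\alpha$ remains. It belongs to the top-degree part, which is $f(G_t\boldsymbol u_t)$. ∎

The disturbance is absent from the right-hand side. If $W$ is equivalent to the system, then $P_W(G_t\boldsymbol\xi)\equiv0$. Every form divisible by $P_W$ is then uncorrelated with the instruments of the same degree, whichever mode is active.

## 3. Instrumental variables for switched system identification

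Section 3.1 gives a uniform error bound. Section 3.2 contains the main result on model selection, and Section 3.3 turns to a method with finite-sample guarantees.

### 3.1. Error bounds for the disturbance-free system

Fix $L\le n$ and a number of modes $k$ with $2k<m$. We define the risk of a model as its product loss [16] on the response of the disturbance-free system to $L$ white Gaussian inputs:
$$
R(W)=\frac1n\sum_{t=L}^n\mathbb E_{\boldsymbol\xi}P_W(G_t\boldsymbol\xi)^2\ \ge\ \frac1n\sum_{t=L}^n\prod_{j=1}^k\|G_t^T\boldsymbol\theta_j\|^2.\tag{4}
$$
The inequality follows from (A.2) and (A.3) in Appendix A. By Jensen's inequality, $R(W)^{1/k}$ also bounds the usual switching risk on this response.

A single scalar instrument suffices to estimate this risk. Let
$$
h_t=\sum_{|\alpha|=2k}\mathbb E_{\boldsymbol\xi}[\boldsymbol\xi^\alpha]\,\varphi_\alpha(\boldsymbol u_t),\qquad
\hat R(W)=\frac1n\sum_{t=L}^nh_tP_W(\boldsymbol z_t)^2.
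$$
For instance, $h_t=(\|\boldsymbol u_t\|^2-L)/2$ for $k=1$ and a standard Gaussian input. Let $\boldsymbol\nu(\boldsymbol z)=(\sqrt{k!/\beta!}\,\boldsymbol z^\beta)_{|\beta|=k}$ be the Veronese map, of dimension $D=\binom{d+k}{k}$, and set
$$
\hat M_k=\frac1n\sum_{t=L}^nh_t\,\boldsymbol\nu(\boldsymbol z_t)\boldsymbol\nu(\boldsymbol z_t)^T,\qquad
M_k=\frac1n\sum_{t=L}^n\mathbb E_{\boldsymbol\xi}\,\boldsymbol\nu(G_t\boldsymbol\xi)\boldsymbol\nu(G_t\boldsymbol\xi)^T.
$$

Let $\kappa\ge1$ be a constant such that $\mathbb Ef(\boldsymbol u_t)^4\le\kappa(\mathbb Ef(\boldsymbol u_t)^2)^2$ for all polynomials $f$ of degree at most $4k$. It depends only on $k$, $L$ and the input law. One can take $\kappa=9^{4k}$ for a Gaussian input, and $\kappa=(9m)^{4k}$ for $m$ equiprobable levels [21, Chapters 9–10]. In general, expanding $f$ in products of orthonormal polynomials $\psi_i$ and using the Cauchy–Schwarz inequality gives the valid choice
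$$
\kappa=\Big(\sum_{i\le\min(4k,\,m-1)}\sqrt{\mathbb E\psi_i(u)^4}\Big)^{2L}.\tag{5}
$$
Finally, for $\delta\in(0,1)$, define
$$
\hat v_k=\frac1n\sum_{t=L}^nh_t^2\|\boldsymbol z_t\|^{4k},\qquad
\epsilon_k(v)=\sqrt{\frac{40\kappa L(1+v)}{n}\log\frac{2D^2\big(2+\log_2(1+D^2v)\big)^2}{\delta}}.
$$

**Theorem 1.** *Under Assumption 1, let $\Gamma=\max_t\|G_t\|_F$ and $\bar\epsilon_k=\epsilon_k\big(2\hat v_k+2((2k-1)!!)^2\Gamma^{4k}\big)$. With probability at least $1-\delta$, we have $\|\hat M_k-M_k\|_F\le\bar\epsilon_k$ and, for all models $W$ with $k$ modes,*
$$
|R(W)-\hat R(W)|\le\Omega(W)^2\,\bar\epsilon_k .
$$

The proof is in Appendix B. The bound assumes neither stationarity, mixing nor stability. The disturbance enters only through the observed quantity $\hat v_k$.

### 3.2. Consistent model selection

To reach the exact thresholds on $m$, we use the instruments individually. For a model $W$ with any number $k$ of modes, let
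$$
\hat E(W)=\max_{\alpha,\beta}\Big|\frac1n\sum_{t=L}^n\varphi_\alpha(\boldsymbol u_t)\,\boldsymbol z_t^\beta\,P_W(\boldsymbol z_t)\Big|.\tag{6}
$$
The maximum is over $\beta\in\mathbb N^{d+1}$ with $|\beta|\le k$ and admissible $\alpha$ with $|\alpha|=k+|\beta|$. An empty maximum is zero. The terms with $k=1$ and $\beta=0$ are the classical IV correlations between residuals and delayed inputs.

**Algorithm 1** (SRM with instrumental variables)

1. Set $L=\lceil\sqrt{\log n}\,\rceil$.
2. For $k=1,\dots,n$, compute $J(k)=\min_{W\in(\mathbb R^d)^k}\ \hat E(W)+n^{-1/3}\Omega(W)$, and stop as soon as $J(k)\le n^{-1/4}$.
3. Return the last value $\hat C$ of $k$ and a corresponding minimizer $\hat W$.

Consistency requires that switching patterns do not die out and that the signals do not grow too fast.

**Assumption 2.** *(a) Every finite word that occurs in $(r_t)$ occurs with positive lower asymptotic frequency. (b) Almost surely, $\sum_{t\le n}\|\boldsymbol z_t\|^{4C^*}\le n^{1+o(1)}$.*

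Part (a) holds for periodic sequences and for almost every path of any stationary process, mixing or not. Part (b) holds, for instance, when the disturbance is bounded and the system is exponentially stable along $(r_t)$.

**Theorem 2.** *Under Assumptions 1 and 2, the output of Algorithm 1 satisfies the following almost surely.*

*(i) If $m\ge2C^*-1$, then $\hat C=C^*$ for all large $n$.*

*(ii) If $m\ge2C^*$, then the distance from $\hat W$ to the set of minimal models tends to zero.*

The proof is in Appendix C. With a Gaussian or uniform input, both conclusions hold for any number of modes.

The theorem allows the matrices $G_t$ to be rank deficient, as happens with pole–zero cancellations along the switching path. This is where regularization is used. The IV equations may then have an unbounded set of solutions, along which their sampling error grows with $\Omega(W)$. The penalty dominates this error and keeps the estimates bounded.

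### 3.3. Algorithmic consequences

Algorithm 1 involves a nonconvex minimization. When all modes have informative visits, linear algebra is enough.

**Algorithm 2** (Eigenvalue test)

1. Choose $L\ge d$ and $\delta\in(0,1)$.
2. For $k=1,2,\dots$, stop as soon as $2k\ge m$ or $\lambda_{\min}(\hat M_k)\le\epsilon_k(\hat v_k)$. Set $\hat C=k$.
3. If $2\hat C<m$, also return a unit eigenvector $\hat{\boldsymbol p}$ for the smallest eigenvalue of $\hat M_{\hat C}$.

The threshold is computed from the data and the input law alone. Step $k$ costs $O(nLk^2+nD^2+D^3)$ operations, which is polynomial when either $d$ or the number of modes is fixed.

Let $s\in(0,1]$ be the smallest sine of the angle between two true vectors $\boldsymbol\theta_j$, with $s=1$ if $C=1$. Let $\boldsymbol p^*$ be a unit vector such that $\boldsymbol p^{*T}\boldsymbol\nu(\boldsymbol z)$ is proportional to the decoupling polynomial of the true model.

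**Theorem 3.** *Under Assumption 1, Algorithm 2 has the following properties.*

*(i) For every system, switching sequence and disturbance, $\mathbb P\{\hat C>C^*\}\le\delta$.*

*(ii) Suppose that $m\ge2C-1$ and that every mode has at least $N\ge1$ $\gamma$-informative visits up to time $n$. With probability at least $1-(C+1)\delta$, we have $\hat C=C$ whenever*
$$
\frac Nn\Big(\frac{\gamma s}{3}\Big)^{2k}>2\bar\epsilon_k\qquad\text{for all }1\le k<C.\tag{7}
$$
*On the same event, if (7) holds and $m\ge2C+1$, then*
$$
\sin\angle(\hat{\boldsymbol p},\boldsymbol p^*)\le\frac{2n}{N}\Big(\frac{3}{\gamma s}\Big)^{2C}\bar\epsilon_C.\tag{8}
$$

The proof is in Appendix D. To interpret (7), suppose that the input is bounded and that $\frac1n\sum_t\|\boldsymbol z_t\|^{4C}\le S^{4C}$ for some $S\ge\max(1,\Gamma)$. Then (7) holds as soon as
$$
N\ \ge\ K\Big(\frac{S}{\gamma s}\Big)^{2C-2}\sqrt{n\,\log\frac{\log(16S)}{\delta}},\tag{9}
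$$
where $K$ depends only on $C$, $d$, $L$ and the input law. Thus modes of vanishing frequency are detected, at any fixed signal-to-noise ratio.

The parameters are recovered by differentiation, as in the algebraic method [25, 12]. Let $\hat P=\hat{\boldsymbol p}^T\boldsymbol\nu$ and pick $\boldsymbol x_0$ such that the numbers $\boldsymbol w_j^T\boldsymbol x_0$ are distinct, which holds for almost every $\boldsymbol x_0$. At each root $y$ of $\hat P(\boldsymbol x_0,\cdot)$, compute $-\nabla_{\boldsymbol x}\hat P/\partial_y\hat P$. For $\hat{\boldsymbol p}=\pm\boldsymbol p^*$, the roots are simple and the results are exactly the $\boldsymbol w_j$. By the implicit function theorem, the procedure is locally Lipschitz. Hence, for a fixed system and fixed $S$ and $\delta$, the parameter error is $O(\sqrt n/N)$ once this ratio is small. This is the parametric rate $n^{-1/2}$ when $N$ is proportional to $n$.

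Theorems 1 and 3 rely only on (3) and on $\boldsymbol\theta_{r_t}^TG_t=0$. With $C$ in place of $C^*$, they also hold in closed loop with a linear controller, if the instruments are built from an i.i.d. reference signal.

## 4. Lower bounds

We now show that the conditions above cannot be improved in general. Fix any stable ARX model $\bar{\boldsymbol w}$ of orders $(n_a,n_b)$ and consider the switched systems
$$
y_t=\bar{\boldsymbol w}^T\boldsymbol x_t+c_{r_t}u_{t-1}+e_t.\tag{10}
$$
The equation $\boldsymbol\theta_j^T\boldsymbol g_{t,1}=0$ fixes the coefficient of $u_{t-1}$ in $\boldsymbol w_j$. Therefore, $C^*$ is the number of distinct gains $c_{r_t}$ that occur, and every minimal model reveals these gains.

**Theorem 4.** *Let the input take its values in $\{a_1,\dots,a_m\}$, and let $c_0<c_1<\dots<c_m$ be arbitrary. There are two systems of the form (10), one with gains $c_0,c_2,c_4,\dots$ and the other with gains $c_1,c_3,c_5,\dots$, whose entire input–output trajectories have the same law. In both, the pairs $(r_t,e_t)$ are i.i.d. and independent of the input, every gain has positive probability, and $e_t$ is bounded.*

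The proof is in Appendix E.

**Example 2.** Let $u_t\in\{-1,1\}$. A noiseless system whose gain is $1$ or $-1$ with equal probability produces the same data as a single mode of gain $0$ with equiprobable noise $e_t=\pm1$. Binary inputs are thus sufficient for linear system identification, but cannot always reveal that a system switches.

**Corollary 1.** *Let $C\ge2$, and consider all systems with $C^*\le C$ that satisfy Assumptions 1 and 2. A consistent estimator of $C^*$ exists if and only if $m\ge2C-1$. A consistent estimator of a minimal model exists if and only if $m\ge2C$.*

*Proof.* Sufficiency is Theorem 2. For necessity, enlarge the set of levels if needed and apply Theorem 4. With $2C-2$ levels, the two systems have $C$ and $C-1$ modes. With $2C-1$ levels, both have $C$ modes and their sets of gains are disjoint. Almost all realizations of $(r_t,e_t)$ satisfy Assumption 2. By dominated convergence, a consistent estimator would therefore be consistent for both systems, which is impossible. ∎

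The next result concerns the number of visits. It holds even for white Gaussian noise of known variance.

**Theorem 5.** *Let $C\ge2$, $|u_t|\le U$, $q\in(0,1/C]$ and $0<(C-1)\Delta U\le\sigma$. Consider (10) with white noise $\mathcal N(0,\sigma^2)$ and independent i.i.d. switching between the gains $0,\Delta,\dots,(C-1)\Delta$. Let the gain $0$ have probability $q$ and the others be equally likely. There is a system with $C-1$ modes and the same noise law such that, if*
$$
nq\ \le\ K_C\Big(\frac{\sigma}{\Delta U}\Big)^{2C-2}\sqrt n,\tag{11}
$$
*every estimator of the number of modes fails with probability at least $1/4$ on one of the two systems. The constant $K_C>0$ depends only on $C$.*

The proof is also in Appendix E. To compare (11) with (9), fix $C$, $d$ and a bounded input law with $m\ge2C-1$. Take for $\bar{\boldsymbol w}$ the delay $y_t=u_{t-n_b}$, with $L=d$, $(C-1)\Delta\le1$ and $\sigma\ge\max(1,U)$. Then $\gamma$ and $\Gamma$ are of order one and $s$ is of order $\Delta$. With high probability, $S$ is of order $\sigma$ and $N$ is of order $nq$. The two conditions thus agree up to a constant and the iterated logarithm of the noise level. In this worst-case sense, arbitrary disturbances and switchings cost essentially no more than Gaussian noise and i.i.d. switching.

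Finally, the assumption of external switching cannot simply be dropped. Let $y_t=c_tu_{t-1}+e_t$, with $|u_t|\le1$ and $e_t$ i.i.d. uniform on $[-1,1]$. A rule that sees $u_{t-1}$ and $e_t$ can choose $c_t\in\{-1,0,1\}$ so that the map $e_t\mapsto y_t$ exchanges the intervals $[-|u_{t-1}|,0)$ and $[0,|u_{t-1}|)$ and fixes all other points. The data then have the law of the single mode $y_t=e_t$.

## 5. Conclusion

This paper showed that the modes of an externally switched linear system can be counted and identified from one trajectory without a model of the disturbance. Polynomial instruments remove the disturbance from the decoupling polynomial, and a regularized criterion then selects the minimal model. Exactly $2C-1$ input levels are needed to count up to $C$ modes, and exactly $2C$ to identify them.

Some questions remain. The constants in Theorems 1 and 3 are conservative and the methods have not been tested numerically, so a sharper calibration of Algorithm 2 would be useful. The dependence on the system orders has not been optimized. The lower bounds use modes that differ in one coefficient, and fewer levels may suffice for generic systems. Lastly, it remains to determine which state-dependent switching rules allow for similar guarantees.

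## References

[1] L. Bako. Identification of switched linear systems via sparse optimization. *Automatica*, 47(4):668–677, 2011.

[2] B. Beauzamy, E. Bombieri, P. Enflo, and H.L. Montgomery. Products of polynomials in many variables. *Journal of Number Theory*, 36(2):219–245, 1990.

[3] A. Bemporad, A. Garulli, S. Paoletti, and A. Vicino. A bounded-error approach to piecewise affine system identification. *IEEE Transactions on Automatic Control*, 50(10):1567–1580, 2005.

[4] R. Beran and P. Hall. Estimating coefficient distributions in random coefficient regressions. *The Annals of Statistics*, 20(4):1970–1984, 1992.

[5] M.C. Campi and E. Weyer. Non-asymptotic confidence sets for the parameters of linear transfer functions. *IEEE Transactions on Automatic Control*, 55(12):2708–2720, 2010.

[6] O. Cappé, E. Moulines, and T. Rydén. *Inference in Hidden Markov Models*. Springer, 2005.

[7] V.H. de la Peña, M.J. Klass, and T.L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *The Annals of Probability*, 32(3):1902–1933, 2004.

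[8] Z. Gao and M.H. Pesaran. Identification and estimation of categorical random coefficient models. arXiv:2302.14380, 2023.

[9] W. Gautschi. *Orthogonal Polynomials: Computation and Approximation*. Oxford University Press, 2004.

[10] Y. Gharehmohammadlou, M.K. Shirani Faradonbeh, M. Khosravi, and D. Boob. Stochastic optimization for switch-system identification under errors-in-variables. arXiv:2611.33545, 2026.

[11] P. Hermann and H. Holzmann. Bounded support in linear random coefficient models: Identification and variable selection. arXiv:2107.03245, 2021.

[12] S. Hojjatinia, C.M. Lagoa, and F. Dabbene. Identification of switched autoregressive exogenous systems from large noisy datasets. *International Journal of Robust and Nonlinear Control*, 30(15):5777–5801, 2020.

[13] C. Itzykson and J.-B. Zuber. The planar approximation. II. *Journal of Mathematical Physics*, 21(3):411–421, 1980.

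[14] Y. Kitamura and L. Laage. Nonparametric analysis of finite mixtures. arXiv:1811.02727, 2018.

[15] F. Lauer and G. Bloch. *Hybrid System Identification: Theory and Algorithms for Learning Switching Models*. Springer, 2019.

[16] F. Lauer, G. Bloch, and R. Vidal. A continuous optimization framework for hybrid system identification. *Automatica*, 47(3):608–613, 2011.

[17] Y.W. Lee and M. Schetzen. Measurement of the Wiener kernels of a non-linear system by cross-correlation. *International Journal of Control*, 2(3):237–254, 1965.

[18] B.G. Lindsay. Moment matrices: applications in mixtures. *The Annals of Statistics*, 17(2):722–740, 1989.

[19] L. Massucci, F. Lauer, and M. Gilson. A statistical learning perspective on switched linear system identification. *Automatica*, 145:110532, 2022.

[20] A. Metakalard, F. Lauer, K. Colin, and M. Gilson. Uniform error bounds for quantized dynamical models. arXiv:2602.15586, 2026.

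[21] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[22] S. Shi, O. Mazhar, and B. De Schutter. Finite-sample analysis of identification of switched linear systems with arbitrary or restricted switching. arXiv:2203.09862, 2022.

[23] M. Simchowitz, R. Boczar, and B. Recht. Learning linear dynamical systems with semi-parametric least squares. In *Proc. of the Conference on Learning Theory (COLT)*, 2019.

[24] T. Söderström and P. Stoica. *Instrumental Variable Methods for System Identification*. Springer, 1983.

[25] R. Vidal, S. Soatto, Y. Ma, and S. Sastry. An algebraic geometric approach to the identification of a class of linear hybrid systems. In *Proc. of the 42nd IEEE Conference on Decision and Control*, pages 167–172, 2003.

[26] S.G.W. Wang and H. Tyagi. Learning switched non-linear dynamical systems from a single trajectory. arXiv:2607.23502, 2026.

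[27] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, 48(4):1981–2007, 2020.

## Appendix A. Basic results from the literature

**Bombieri norm** [2]. For a form $P=\sum_\beta c_\beta\boldsymbol z^\beta$ of degree $k$, let $\|P\|^2=\sum_\beta c_\beta^2\,\beta!/k!$. Then $\|P\|$ is the Frobenius norm of the associated symmetric tensor, and $\|\boldsymbol p^T\boldsymbol\nu\|=\|\boldsymbol p\|$. For a matrix $A$, a linear form $a$ and a form $Q$ of degree $k-1$,
$$
\|P\circ A\|\le\|A\|_{\rm op}^k\|P\|,\tag{A.1}
$$
$$
k^{-1/2}\|a\|\,\|Q\|\le\|aQ\|\le\|a\|\,\|Q\|,\tag{A.2}
$$
$$
\mathbb E_{\boldsymbol\xi}P(\boldsymbol\xi)^2\ge k!\,\|P\|^2.\tag{A.3}
$$
The first follows from the tensor representation. For the second, rotate so that $a$ is a multiple of $z_1$: multiplication by $z_1$ changes the weight of $c_\beta^2$ by the factor $(\beta_1+1)/k$. For the third, keep only the terms of degree $k$ in the Hermite expansion of $P$.

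**Harish-Chandra–Itzykson–Zuber formula** [13]. Let $A=\operatorname{diag}(a_1,\dots,a_m)$ and $B=\operatorname{diag}(b_1,\dots,b_m)$ have strictly increasing real entries, and let $V(A)=\prod_{i<j}(a_j-a_i)$. If $H$ is a Haar-distributed unitary matrix and $\omega\ne0$, then
$$
\mathbb E\,e^{\omega\operatorname{tr}(AHBH^*)}=\Big(\prod_{i=1}^{m-1}i!\Big)\frac{\det[e^{\omega b_ia_l}]_{i,l}}{\omega^{m(m-1)/2}\,V(A)V(B)}.\tag{A.4}
$$

**Gauss quadrature** [9]. Let $\mu$ be a probability measure on a compact interval $I$, with more than $k$ support points. There is a probability measure $\mu'$ on $I$ with exactly $k$ atoms such that, for every smooth $f$ and every monic polynomial $Q$ of degree $k$,
$$
\Big|\int f\,d\mu-\int f\,d\mu'\Big|\le\frac{\sup_I|f^{(2k)}|}{(2k)!}\int Q^2\,d\mu.\tag{A.5}
$$

## Appendix B. Proof of Theorem 1

We first prove a self-normalized inequality in the spirit of [7], in which only the realized squares appear.

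**Lemma 2.** *For $L\le t\le n$, let $X_t$ be a polynomial of degree at most $4k$ in $\boldsymbol u_t$, with $\mathcal F_t$-measurable coefficients and $\mathbb E[X_t\mid\mathcal F_t]=0$. Let $T=\sum_tX_t^2$ and fix $b>0$. With probability at least $1-\delta$,*
$$
\sum_tX_t\le\sqrt{40\kappa L\,(b+T)\log\frac{(2+\log_2(1+T/b))^2}{\delta}}.
$$

*Proof.* Let $c=5\kappa$. We claim that a centered variable $X$ with variance $v$ and $\mathbb EX^4\le\kappa v^2$ satisfies
$$
\mathbb Ee^{X-cX^2}\le1.\tag{B.1}
$$
Suppose first that $v\le1/(4c\kappa)$. We have $X-cX^2\le1$, and $e^y\le1+y+y^2$ for $y\le1$. Hence
$$
\mathbb Ee^{X-cX^2}\le1-(c-2)v+2c^2\kappa v^2\le1-(c/2-2)v\le1.
$$
Otherwise, $a=1/(8\kappa v)$ is at most $c/2$, so $X-cX^2\le1/(2c)-aX^2$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
$$
\mathbb Ee^{X-cX^2}\le e^{1/(10\kappa)}\Big(1-\frac1{8\kappa}+\frac1{128\kappa}\Big)\le1.
$$
This proves (B.1).

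Fix $\lambda>0$ and apply (B.1) to $\lambda X_t$, conditionally on $\mathcal F_t$. The variable $X_t$ is $\mathcal F_{t+L}$-measurable. Thus the product of $\exp(\lambda X_t-c\lambda^2X_t^2)$ over one residue class of $t$ modulo $L$ has expectation at most one. Hölder's inequality over the $L$ classes gives
$$
\mathbb E\exp\Big(\frac1L\Big(\lambda\sum_tX_t-c\lambda^2T\Big)\Big)\le1.
$$
For $i\ge1$, let $T_i=2^ib$, $x_i=\log(i(i+1)/\delta)$ and $\lambda_i=\sqrt{Lx_i/(cT_i)}$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$
\sum_tX_t\le c\lambda_iT+Lx_i/\lambda_i\qquad\text{for all }i.
$$
Take the smallest $i\ge1$ with $T_i\ge b+T$. The right-hand side is then at most $2\sqrt{cLT_ix_i}$. Since $T_i\le2(b+T)$ and $i\le1+\log_2(1+T/b)$, the result follows. ∎

To prove the theorem, let $X_t^{ij}$ be the entries of
$$
h_t\,\boldsymbol\nu(\boldsymbol z_t)\boldsymbol\nu(\boldsymbol z_t)^T-\mathbb E_{\boldsymbol\xi}\,\boldsymbol\nu(G_t\boldsymbol\xi)\boldsymbol\nu(G_t\boldsymbol\xi)^T.
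$$
By Lemma 1, they satisfy the assumptions of Lemma 2. We have $\|\boldsymbol\nu(\boldsymbol z)\|=\|\boldsymbol z\|^k$, and Minkowski's inequality gives $\mathbb E_{\boldsymbol\xi}\|G_t\boldsymbol\xi\|^{2k}\le(2k-1)!!\,\Gamma^{2k}$. Therefore
$$
\sum_{i,j,t}(X_t^{ij})^2\le n\big(2\hat v_k+2((2k-1)!!)^2\Gamma^{4k}\big).
$$
Apply Lemma 2 to each of the $2D^2$ sequences $\pm X_t^{ij}$, with $b=n/D^2$ and failure probability $\delta/(2D^2)$. Squaring and summing the bounds gives $\|\hat M_k-M_k\|_F\le\bar\epsilon_k$.

Finally, write $P_W=\boldsymbol p^T\boldsymbol\nu$. Then $\hat R(W)-R(W)=\boldsymbol p^T(\hat M_k-M_k)\boldsymbol p$, and $\|\boldsymbol p\|\le\Omega(W)$ by (A.2). ∎

## Appendix C. Proof of Theorem 2

Let $\lambda=n^{-1/3}$ and $\tau=n^{-1/4}$, and let $W^*$ be a minimal model. The letter $K$ denotes constants that do not depend on $n$ or $W$. The minimum defining $J(k)$ exists because the criterion is continuous and coercive. With the same indices as in (6), define
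$$
E(W)=\max_{\alpha,\beta}\Big|\frac1n\sum_{t=L}^n[\boldsymbol\xi^\alpha]\big((G_t\boldsymbol\xi)^\beta P_W(G_t\boldsymbol\xi)\big)\Big|.
$$
Note that $E(W^*)=0$.

**Step 1: uniform deviation.** Consider admissible $\alpha$ and multi-indices $\beta'$ with $|\beta'|=|\alpha|\le2C^*$. Apply Lemma 2, with $k=C^*$, $b=n$ and $\delta=n^{-3}$, to the sequences
$$
\pm\big(\varphi_\alpha(\boldsymbol u_t)\boldsymbol z_t^{\beta'}-[\boldsymbol\xi^\alpha](G_t\boldsymbol\xi)^{\beta'}\big).
$$
There are $n^{o(1)}$ such sequences. By the Borel–Cantelli lemma, almost surely all the bounds hold for large $n$.

Since $L=o(\log n)$, the constant (5) is $n^{o(1)}$, and $\Gamma\le K^L=n^{o(1)}$. Since the input has moments of all orders, $\max_{t\le n}|u_t|\le n^{o(1)}$ almost surely. With Assumption 2(b), this gives $T\le n^{1+o(1)}$ in Lemma 2. All the averages of these sequences are therefore bounded by $n^{-1/2+o(1)}$.

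The absolute values of the coefficients of $P_W$ sum to at most $(d+1)^{k/2}\Omega(W)$. Hence, for large $n$ and all models with at most $C^*$ modes,
$$
|\hat E(W)-E(W)|\le\lambda\,\Omega(W).\tag{C.1}
$$
In particular, for large $n$,
$$
J(C^*)\le2\lambda\,\Omega(W^*)\le\tau,\tag{C.2}
$$
so that $\hat C\le C^*$.

**Step 2: smaller models have a positive risk.** Let $k<C^*$. On $(\mathbb R^d)^k$, consider the polynomials
$$
F_t(W)=\prod_{j=1}^k\sum_{l=1}^t(\boldsymbol\theta_j^T\boldsymbol g_{t,l})^2,\qquad t\ge1.
$$
By Definition 1, they have no common zero. By Hilbert's basis theorem, this is already true of $F_1,\dots,F_{t_0}$ for some $t_0$.

We claim that $\inf_W\max_{t\le t_0}F_t(W)>0$. If not, take a sequence of models along which the maximum tends to zero. Along a subsequence, the index $j(t)$ of the smallest factor of $F_t$ is constant for each $t\le t_0$. The residuals of the equations
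$$
\boldsymbol\theta_{j(t)}^T\boldsymbol g_{t,l}=0,\qquad l\le t\le t_0,
$$
then tend to zero. These equations are affine in $W$, and the image of an affine map is closed. So they have an exact solution, which is a common zero of $F_1,\dots,F_{t_0}$. This contradiction proves the claim.

For large $n$, we have $L\ge t_0$. Let $t\le t_0$. Whenever the word $r_1\cdots r_t$ ends at a time $t'\ge L$, the first $t$ columns of $G_{t'}$ are $\boldsymbol g_{t,1},\dots,\boldsymbol g_{t,t}$. The term of index $t'$ in the lower bound (4) is then at least $F_t(W)$. Assumption 2(a) gives
$$
\liminf_{n\to\infty}\ \inf_{W\in(\mathbb R^d)^k}R(W)>0.\tag{C.3}
$$

**Step 3: proof of (i).** Let $k<C^*$. Since $m\ge2C^*-1>2k$, every $\alpha$ with $|\alpha|=2k$ is admissible. Expanding one factor of $P_W^2$ in monomials gives
$$
R(W)\le KL^{2k}\,\Omega(W)\,E(W).
$$
Suppose that $J(k)\le\tau$, with minimizer $W$. Then $\Omega(W)\le\tau/\lambda$, and $E(W)\le\tau$ by (C.1). Thus $R(W)\le KL^{2k}n^{-1/6}$, which contradicts (C.3) for large $n$. Together with (C.2), this proves (i).

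**Step 4: limit equations.** Now let $k=C^*$ and $m\ge2k$. By (C.1) and (C.2), $\Omega(\hat W)\le2\Omega(W^*)$ and $E(\hat W)\to0$. The estimates are bounded, so it suffices to show that each limit point $W$ is equivalent to the system.

Take a subsequence along which $\hat W\to W$ and the frequency of every finite word converges. Fix a length $L'$ and let $G'_t=[\boldsymbol g_{t,1},\dots,\boldsymbol g_{t,L'}]$ for $t\ge L'$. These matrices take finitely many values. By Assumption 2(a), the limiting time average $\langle\cdot\rangle$ gives a positive weight to each value. Passing to the limit in $E(\hat W)\to0$ gives
$$
[\boldsymbol\xi^\alpha]\,\big\langle Q(G'_t\boldsymbol\xi)\,P_W(G'_t\boldsymbol\xi)\big\rangle=0\tag{C.4}
$$
for every form $Q$ of degree at most $k$ and every admissible $\alpha\in\mathbb N^{L'}$ with $|\alpha|=k+\deg Q$.

**Step 5: proof of (ii).** When $m=2k$, the equations (C.4) say nothing about the pure powers $\xi_l^{2k}$. We compensate with the ARX structure.

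Let $\eta_{t,l}$ be the last entry of $\boldsymbol g_{t,l}$. Its other entries are either constants or of the form $-\eta_{t-i,l-i}$ with $1\le i<l$. Hence, if $\eta_{t,1},\dots,\eta_{t,l-1}$ do not depend on $t$, then
$$
\boldsymbol g_{t,l}=[\bar{\boldsymbol x}^T,\eta_{t,l}]^T\tag{C.5}
$$
for a vector $\bar{\boldsymbol x}$ that does not depend on $t$. In that case, $\eta_{t,l}$ takes at most $k$ values, since it is one of the numbers $\boldsymbol w_j^{*T}\bar{\boldsymbol x}$.

If $k=1$, induction on $l$ shows that no $\boldsymbol g_{t,l}$ depends on $t$. Then (C.4) with $Q=1$ reads $\boldsymbol\theta_1^T\boldsymbol g_{t,l}=0$ for all $l$, and $W$ is equivalent to the system.

Let $k\ge2$. Some $\eta_{t,l}$ must depend on $t$. Otherwise no $\boldsymbol g_{t,l}$ would, and the mode $r_1$, which recurs forever, would be an equivalent model by itself. Let $l$ be the smallest such lag and take $L'\ge l$. Then (C.5) holds, and $\eta_{t,l}$ takes between $2$ and $k$ values.

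Apply (C.4) with $Q=y^i$ and $\boldsymbol\xi^\alpha=\xi_l^{k+i}$ for $0\le i<k$. These indices are admissible, and we obtain
$$
\Big\langle\eta_{t,l}^i\prod_{j=1}^k(\eta_{t,l}-\boldsymbol w_j^T\bar{\boldsymbol x})\Big\rangle=0,\qquad0\le i<k.
$$
By Lagrange interpolation, the product vanishes at every value of $\eta_{t,l}$. This has two consequences:

(a) $P_W(\boldsymbol g_{t,l})=0$ for all $t\ge l$;

(b) the numbers $\boldsymbol w_j^T\bar{\boldsymbol x}$ are not all equal.

Consider now $F(\boldsymbol\xi)=\langle P_W(G'_t\boldsymbol\xi)^2\rangle$. By (C.4) with $Q=P_W$, only the pure powers $\xi_i^{2k}$ can appear in $F$. By (a), $\xi_l^{2k}$ does not appear. So $F$ does not depend on $\xi_l$.

Each $P_W(G'_t\boldsymbol\xi)^2$ is bounded by a constant multiple of $F(\boldsymbol\xi)$. The polynomial $P_W(G'_t\boldsymbol\xi)$ is therefore bounded in $\xi_l$, and so does not depend on it. However, it is the product of the linear forms $\boldsymbol\theta_j^TG'_t\boldsymbol\xi$. In these forms, $\xi_l$ has coefficient $\eta_{t,l}-\boldsymbol w_j^T\bar{\boldsymbol x}$, which by (b) is nonzero for at least one $j$. The product must then be identically zero. Hence $\boldsymbol\theta_j^TG'_t=0$ for some $j$.

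This holds for all $t\ge L'\ge l$. Every initial word $r_1\cdots r_t$ recurs at arbitrarily large times, so the condition of Definition 1 holds for all $t$. ∎

## Appendix D. Proof of Theorem 3

We need a quantitative version of the fact that a form vanishing on several hyperplanes is divisible by their equations.

**Lemma 3.** *Let $P$ be a form of degree $k$ and let $J\in\{k,k+1\}$. Let $a_1,\dots,a_J$ be linear forms of unit norm whose pairwise angles have sines at least $s$. Let $\Pi_j$ be the orthogonal projection on $\ker a_j$. Denote by $\operatorname{dist}(P)$ the distance from $P$ to the space of forms of degree $k$ divisible by $a_1\cdots a_J$, which is $\{0\}$ if $J=k+1$. Then*
$$
\operatorname{dist}(P)\le(3/s)^k\sqrt{k!}\ \max_{j\le J}\|P\circ\Pi_j\|.
$$

*Proof.* The case $k=0$ is immediate. Let $k\ge1$ and let $\mu$ denote the maximum. The form $P-P\circ\Pi_1$ vanishes on $\ker a_1$, so $P=P\circ\Pi_1+a_1Q$ for a form $Q$ of degree $k-1$.

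For $j\ge2$, (A.1) gives $\|(a_1Q)\circ\Pi_j\|\le2\mu$, and we have $\|a_1\circ\Pi_j\|\ge s$. By (A.2), $\|Q\circ\Pi_j\|\le2\sqrt k\,\mu/s$. Apply the induction hypothesis to $Q$ and $a_2,\dots,a_J$. Multiplication by $a_1$ does not increase norms, so
$$
\operatorname{dist}(P)\le\mu+(3/s)^{k-1}\sqrt{(k-1)!}\ \frac{2\sqrt k\,\mu}{s}\le(3/s)^k\sqrt{k!}\,\mu.\qquad∎
$$

**Proof of (i).** If $2C^*\ge m$, the algorithm stops no later than $k=C^*$. Otherwise, let $k=C^*$ and let $\boldsymbol p$ be a unit vector with $\boldsymbol p^T\boldsymbol\nu$ proportional to $P_{W^*}$, for a minimal model $W^*$.

By Lemma 1, $X_t=h_t(\boldsymbol p^T\boldsymbol\nu(\boldsymbol z_t))^2$ has conditional mean zero. Moreover, $\sum_tX_t^2\le n\hat v_k$. Lemma 2 with $b=n/D^2$ shows that, with probability at least $1-\delta$,
$$
\lambda_{\min}(\hat M_k)\le\boldsymbol p^T\hat M_k\boldsymbol p\le\epsilon_k(\hat v_k).
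$$
On this event, $\hat C\le C^*$.

**Proof of (ii).** By Proposition 1, $C^*=C$. Let $\Pi_j$ be the orthogonal projection on $\boldsymbol\theta_j^\perp$. At a $\gamma$-informative visit of mode $j$, the pseudo-inverse of $G_t$ satisfies $G_tG_t^+=\Pi_j$ and $\|G_t^+\|_{\rm op}\le1/\gamma$. For $P=\boldsymbol p^T\boldsymbol\nu$ of degree $k\le C$, (A.3) and (A.1) give
$$
\mathbb E_{\boldsymbol\xi}P(G_t\boldsymbol\xi)^2\ge k!\,\|P\circ G_t\|^2\ge k!\,\gamma^{2k}\|P\circ\Pi_j\|^2.
$$
Sum over these visits and apply Lemma 3 to $J=\min(k+1,C)$ true hyperplanes. This yields
$$
\boldsymbol p^TM_k\boldsymbol p\ge\rho_k\operatorname{dist}(P)^2,\qquad \rho_k=\frac Nn\Big(\frac{\gamma s}3\Big)^{2k}.
$$
For $k<C$, it follows that $\lambda_{\min}(M_k)\ge\rho_k$. For $k=C$, we have $M_C\boldsymbol p^*=0$, and all other eigenvalues are at least $\rho_C$.

We work on the event of part (i) and on those of Theorem 1 for all $k\le C$ with $2k<m$. Their intersection has probability at least $1-(C+1)\delta$. For $k<C$, condition (7) gives
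$$
\lambda_{\min}(\hat M_k)\ge\rho_k-\bar\epsilon_k>\bar\epsilon_k\ge\epsilon_k(\hat v_k).
$$
Since also $2k<m$, the algorithm does not stop before $k=C$. Hence $\hat C=C$.

If $m\ge2C+1$, Weyl's inequality gives $|\lambda_{\min}(\hat M_C)|\le\bar\epsilon_C$. Therefore
$$
\rho_C\sin\angle(\hat{\boldsymbol p},\boldsymbol p^*)\le\|M_C\hat{\boldsymbol p}\|\le\|\hat M_C\hat{\boldsymbol p}\|+\bar\epsilon_C\le2\bar\epsilon_C,
$$
which is (8). ∎

## Appendix E. Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Order the levels increasingly and let $A=\operatorname{diag}(a_1,\dots,a_m)$. For $0\le j\le m$, let $B_j=\operatorname{diag}(c_i:i\ne j)$ and $\varepsilon_j=\operatorname{tr}(AHB_jH^*)$, where $H$ is a Haar unitary matrix. These variables are real and bounded.

Fix a level $a$ and a real $\omega\neq0$. The square matrix with rows
$$
[e^{\omega c_ia},\ e^{\omega c_ia_1},\dots,e^{\omega c_ia_m}],\qquad0\le i\le m,
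$$
has two equal columns. Expand its determinant along the first column and apply (A.4) to each minor. After cancelling the factors common to all terms, we obtain
$$
\sum_{j=0}^m(-1)^jV(B_j)\,\mathbb E\,e^{\omega(c_ja+\varepsilon_j)}=0.\tag{E.1}
$$
By continuity, this also holds at $\omega=0$. Thus the positive numbers $V(B_j)$ have the same sum over even $j$ and over odd $j$.

In the first system, draw $r_t$ among the even indices with probabilities proportional to $V(B_j)$. Given $r_t=j$, draw $e_t$ with the law of $\varepsilon_j$. Do this independently over time and independently of the input. Define the second system in the same way from the odd indices.

By (E.1), for every level $a$, the variable $c_{r_t}a+e_t$ has the same moment generating function in both systems, and hence the same law. Given the input, the sequences $(c_{r_t}u_{t-1}+e_t)_{t\ge1}$ therefore have the same law. With equal initial conditions, so do the outputs of (10). ∎

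**Proof of Theorem 5.** We use moment matching, as is standard for Gaussian mixtures [27]. Let $k=C-1$, and let $\mu$ be the law of $c_{r_t}/\Delta$, supported on $\{0,\dots,k\}$. Let $\mu'$ be its Gauss quadrature. The second system has i.i.d. gains $\Delta c$ with $c\sim\mu'$, and thus has $C-1$ modes. For $Q(c)=\prod_{j=1}^k(c-j)$, we have $\int Q^2d\mu=q\,(k!)^2$.

Condition on the past and on $u_{t-1}$, and let $a=\Delta u_{t-1}/\sigma$, so that $k|a|\le1$. Let $\phi$ be the standard Gaussian density. In the two systems, $(y_t-\bar{\boldsymbol w}^T\boldsymbol x_t)/\sigma$ has the densities
$$
f(y)=\int\phi(y-ca)\,d\mu(c),\qquad \tilde f(y)=\int\phi(y-ca)\,d\mu'(c).
$$
By (A.5) and $(k!)^2\le(2k)!$,
$$
|f(y)-\tilde f(y)|\le q\,a^{2k}\sup_{|b|\le1}|\phi^{(2k)}(y-b)|.
$$
Also, $\tilde f(y)\ge\inf_{|b|\le1}\phi(y-b)$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, so
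$$
\mathrm{KL}(f\,\|\,\tilde f)\le I_k\,q^2a^{4k},\qquad I_k=\int\frac{\sup_{|b|\le1}\phi^{(2k)}(y-b)^2}{\inf_{|b|\le1}\phi(y-b)}\,dy<\infty.
$$
By the chain rule, the divergence between the laws of the two trajectories is at most $I_k\,nq^2(\Delta U/\sigma)^{4k}$. With $K_C=(2I_k)^{-1/2}$, condition (11) makes this at most $1/2$. Pinsker's inequality then bounds the total variation distance by $1/2$. The two error probabilities of any estimator therefore sum to at least $1/2$. ∎
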